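# On Learning Linear Ranking Functions for Wide and Long Beam Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether some linear ranking function guides beam search along given target paths is NP-complete, provided the beam width and, for best-first search, the number of steps (the horizon) are polynomially bounded. We study compactly encoded search spaces without these bounds. We first show that if no path is longer than the target depth $d$, best-first beam search of any width splits into at most $d+1$ phases, each expanding the same nodes as a search with no pruning. In such spaces a search of polynomial width can run for exponentially many steps, yet it can be fast-forwarded in polynomial time with an NP oracle. With no horizon, its learning problem is $\Sigma_2^p$-complete on trees and $\Sigma_3^p$-complete on graphs. With a horizon written in binary, it is $\mathrm{NP^{PP}}$-complete. Finally, we let the width be written in binary. The problem is then $\mathrm{NP^{PP}}$-complete for breadth-first search and PSPACE-complete for best-first search on finite trees.

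## 1. Introduction

Beam search limits the memory used by heuristic search by discarding all but the $b$ highest ranked nodes. Its success depends on the ranking function, which can be learned from example solution paths (Daumé III & Marcu, 2005). Xu and Fern (2007) formalized the underlying *consistency problem*: is there a weight vector under which beam search keeps a target path in the beam on every training instance? They proved that it is NP-complete, even in exponentially large search spaces, for both breadth-first and best-first beam search (see also Xu et al., 2009).

Membership in NP rests on two assumptions. The width must be polynomial, and best-first search must reach a goal within a polynomial horizon. Their best-first learner, LaSO-BST, has no horizon, however, and runs until it finds a goal. Their analysis also invites us to widen the beam toward exhaustive search, where nothing needs to be learned. This paper asks what the consistency problem becomes once the search may be exponentially long or exponentially wide.

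Direct simulation gives PSPACE for a long search and EXP for a wide one. One might expect these bounds to be tight, since predicting a long-running iterative process is often PSPACE-hard (Fearnley & Savani, 2015; Chatziafratis et al., 2019; Eppstein, 2021). Our main finding is that beam search has enough structure to do better. Although it may prune at exponentially many steps, pruning can divert it from an unpruned search only about once per level of depth.

Call a search space *shallow* if none of its paths is longer than the target paths. In shallow spaces, best-first consistency with polynomial width and no horizon lies in the polynomial hierarchy. It is $\Sigma_2^p$-complete for trees and $\Sigma_3^p$-complete for graphs. A horizon written in binary raises it to $\mathrm{NP^{PP}}$. When the width is written in binary, breadth-first consistency is $\mathrm{NP^{PP}}$-complete. Best-first consistency on finite trees is then PSPACE-complete, although a single beam may need exponential space. The hardness results for $\Sigma_2^p$, $\Sigma_3^p$ and $\mathrm{NP^{PP}}$ use only two features, three training instances, and one target path per instance.

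Several ingredients have precedents. For greedy best-first search without pruning, the worst node on a path is known to govern when the end of that path is expanded (Wilt & Ruml, 2014; Heusner et al., 2017). Our Lemma 2 is a recursive form of this "high-water mark" idea. Korf (1993) showed that unpruned best-first search can be carried out in space linear in the depth. Atallah et al. (1994) evaluated sequences of priority-queue operations in parallel when the sequence is known in advance, whereas in beam search the sequence depends on what was pruned. Recording a breadth-first beam by cutoffs at each level appears in beam-stack search (Zhou & Hansen, 2005). To our knowledge, the phase decomposition and the classification beyond NP are new.

## 2. Problem Setup

We use the model of Xu and Fern (2007). A *search space* consists of an initial node $I$, a successor function $s$, a feature function $f$ with values in $\mathbb Z^m$, and a preference ordering. A weight vector $w\in\mathbb R^m$ ranks nodes by the *score* $w\cdot f(v)$, and the preference ordering breaks ties. We write $\mathrm{top}_k(X)$ for the $k$ highest ranked members of $X$, or all of $X$ if $|X|\le k$.

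Both forms of beam search start from $B_0=\{I\}$ and set $B_j=\mathrm{top}_b(C_j)$. They differ in the candidate set $C_j$:

- *Breadth-first search* takes $C_j=\bigcup_{v\in B_{j-1}}s(v)$.
- *Best-first search* takes $C_j=(B_{j-1}\setminus\{u\})\cup s(u)$, where $u$ is the highest ranked node of $B_{j-1}$. It ends when the beam is empty.

A *training instance* is a search space with explicitly listed target sets $P_0=\{I\},P_1,\dots,P_d$. Each target node lies on a path $v_0,\dots,v_d$ with $v_j\in P_j$, and the members of $P_d$ are the *goals*. We write $n$ for the number of instances and $t$ for the largest size of a target set.

**Definition 1 (Consistency).** A vector $w$ *solves* an instance under breadth-first search if $B_j\cap P_j\ne\emptyset$ for all $j\le d$. It solves the instance under best-first search with horizon $h$ if, for some $k\le h$, the beam $B_k$ contains a goal and each of $B_0,\dots,B_k$ contains a target node. The *consistency problem* asks whether one $w$ solves all the instances.

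In a tree, every ancestor of a target is a target. There, $w$ solves an instance under best-first search exactly when a goal enters the beam within $h$ steps.

Search spaces are encoded compactly. Nodes are bit strings of polynomial length, and $s$ and $f$ are given by Boolean circuits. The preference ordering compares distinct nonnegative integer labels, which are also given by a circuit. We consider only nodes reachable from $I$.

**Definition 2 (Shallow Space).** A search space is *shallow* if every path from $I$ has at most $d$ edges.

Shallow spaces are acyclic. They are typical of structured classification, where each step labels one more position. Being shallow and being a tree are treated as promises about the input. The parameters $b$ and $h$ are called *polynomial* when written in unary. They may also be written in binary, and $h$ may be $\infty$.

We use the following known results.

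- Deciding $\exists x\forall y\,\varphi$ is $\Sigma_2^p$-complete, deciding $\exists x\forall y\exists z\,\varphi$ is $\Sigma_3^p$-complete, and deciding general quantified Boolean formulas is PSPACE-complete (Stockmeyer, 1976).
- Deciding whether some $x$ makes $\varphi(x,y)$ true for more than half of all $y$ is $\mathrm{NP^{PP}}$-complete (Littman et al., 1998).
- In polynomial time with a PP oracle, one can decide any predicate in the polynomial hierarchy (Toda, 1991) and count the strings of a given polynomial length that satisfy it (Toda & Watanabe, 1992).

Xu and Fern use beam trajectories as certificates. These can now be exponentially large, so we use the weight vector itself.

**Lemma 1.** *For every $w\in\mathbb R^m$ there is an integer vector with polynomially many bits that ranks the nodes of each training instance in the same way.*

*Proof.* For nodes $u,v$ of the same instance, impose $w'\cdot(f(u)-f(v))\ge1$ if $u$ has the higher score under $w$, and $w'\cdot(f(u)-f(v))=0$ if their scores tie. A positive multiple of $w$ satisfies this finite system. A minimal face of the solution set is an affine subspace defined by at most $m$ of the constraints, taken as equations. By Cramer's rule it contains a rational point of polynomial size. Clear the denominators. ∎

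In upper bounds we therefore take $w$ to be such a vector. Each node then has a distinct integer *rank* $\rho(v)=N\,w\cdot f(v)+\mathrm{label}(v)$, where $N$ exceeds all labels. Ranks are computable in polynomial time.

## 3. The Structure of Best-First Beam Search

In this section we fix a finite acyclic search space and a ranking. We first describe search without pruning, and then show how rarely beam search departs from it.

### 3.1. Search Without Pruning

The *free search* from a nonempty set $A$ starts with the queue $U_0=A$. Step $i$ expands the highest ranked node $u_i$ of $U_{i-1}$ and sets $U_i=(U_{i-1}\setminus\{u_i\})\cup s(u_i)$. As in beam search there is no closed list, so a node of a graph may be expanded many times.

We name steps without counting them. Let $\sigma$ be a sequence of nodes of increasing rank, and let $v$ be a node. Define $\sigma*v$ by deleting the entries of $\sigma$ with rank at least $\rho(v)$ and then appending $v$. Observe that

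$$(\sigma*u)*v=\sigma*v\qquad\text{whenever }\rho(u)>\rho(v).\tag{1}$$

The *stamp* of a path $\pi=(v_0,\dots,v_k)$ is $\mathrm{st}(\pi)=()*v_0*\dots*v_k$, evaluated from the left. The stamp of step $i$ is $\tau_i=\tau_{i-1}*u_i$, with $\tau_0=()$. Write $\sigma\prec\tau$ if $\sigma$ is a proper prefix of $\tau$, or if $\sigma$ has the higher ranked entry at the first position where they differ. This is a total order. Let $\pi^-$ denote $\pi$ without its last node.

**Lemma 2.** *The free search from $A$ has the following properties.*

*(a) $\tau_0\prec\tau_1\prec\cdots$. In particular, the search ends.*

*(b) If $v\in U_j$, the first step after $j$ that expands $v$ has stamp $\tau_j*v$.*

*(c) The stamps $\tau_1,\tau_2,\dots$ are exactly the stamps of the paths that start in $A$.*

*(d) $v\in U_j$ if and only if some path $\pi$ from $A$ to $v$ satisfies $\mathrm{st}(\pi^-)\preceq\tau_j\prec\mathrm{st}(\pi)$.*

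*Proof.* (a) By the definitions, $\tau_j\prec\tau_j*u_{j+1}$ unless $u_{j+1}$ is an entry of $\tau_j$. Suppose it is such an entry $x$, last appended at step $l\le j$. Then $u_{l+1},\dots,u_{j+1}$ all have rank at least $\rho(x)$, so none of them belongs to $U_{l-1}\setminus\{x\}$. Each was therefore generated at step $l$ or later, and by induction each is a proper descendant of $x$. Since $u_{j+1}=x$, this contradicts acyclicity.

(b) Every node expanded while $v$ waits in the queue outranks $v$. Apply (1) repeatedly.

(c) Let $\pi$ be a path from $A$ to $v$, and assume inductively that $\mathrm{st}(\pi^-)=\tau_l$. Either $l=0$ and $v\in A$, or $\pi^-$ ends at $u_l$ and $v\in s(u_l)$. In both cases $v\in U_l$, so by (b) some step has stamp $\tau_l*v=\mathrm{st}(\pi)$. Conversely, let $l<i$ be the last step that generated $u_i$, with $l=0$ if there is none. By (b), $\tau_i=\tau_l*u_i$, which by induction is the stamp of a path from $A$.

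(d) Regard the members of $A$ as generated at step 0. Then $v\in U_j$ exactly when $v$ is generated at some step $l\le j$ and its first expansion after $l$ comes after $j$. By (b) and (c), this is the stated condition. ∎

### 3.2. Phases

Now let $A$ be the current beam of a best-first search of width $b$. Renumber the beams so that $B_0=A$, and compare them with the free search from $A$.

**Definition 3 (Phase).** Step $i$ of the free search is *crowded* if, for some $j<i$, the node $u_i$ belongs to all of $U_j,\dots,U_{i-1}$ and $U_j$ contains at least $b$ nodes that outrank it. Let $e$ be the number of steps before the first crowded step, or the total number of steps if none is crowded. The *phase* starting at $A$ consists of the next $e$ steps of the beam search. If $B_e\neq\emptyset$, the next phase starts at $B_e$.

Step 1 is never crowded, so $e\ge1$.

**Theorem 1.** *In a finite acyclic space, every phase has the following properties, for any width $b$.*

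*(a) For $j\le e$, the first $j$ steps of the beam search expand $u_1,\dots,u_j$, and $B_j\subseteq U_j$. Moreover, $B_j$ contains every node of $U_j$ whose next expansion in the free search occurs by step $e$.*

*(b) Every node of $B_e$ is a proper descendant of a node of $A$.*

*Consequently, in a shallow space the entire beam search has at most $d+1$ phases.*

*Proof.* (a) We use induction on $j$, the case $j=0$ being trivial. By the hypothesis, $u_j\in B_{j-1}\subseteq U_{j-1}$. Hence the beam search expands $u_j$, and $C_j\subseteq U_j$. Let $v\in U_j$ be next expanded at step $i\le e$. Either $v\in s(u_j)$, or $v\in U_{j-1}\setminus\{u_j\}$ and the hypothesis gives $v\in B_{j-1}$. So $v\in C_j$. If $v$ were pruned, then $U_j$ would contain $b$ nodes that outrank $v$, and step $i$ would be crowded. Thus $v\in B_j$.

(b) If no step is crowded, then $B_e\subseteq U_e=\emptyset$. Otherwise, let $j\le e$ witness that step $e+1$ is crowded, and choose $b$ nodes of $U_j$ that outrank $u_{e+1}$. They are all expanded while $u_{e+1}$ waits, hence by step $e$. By (a) they belong to $B_j$, and so they are all of $B_j$. No node of $B_e\subseteq U_e$ outranks $u_{e+1}$, so $B_e$ and $B_j$ are disjoint. Each node of $B_e$ is reachable from $B_j$, and is therefore a proper descendant of a node of $B_j$. That node is in turn reachable from $A$.

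By (b), the length of the longest path starting in the beam decreases with each phase. In a shallow space it is initially at most $d$. ∎

Intuitively, the search misses a pruned node only after it has expanded an entire beam of better nodes. By then, everything in the beam has moved deeper.

### 3.3. Fast-Forwarding the Search

The *address* of a step of the beam search is the number of its phase together with its stamp in that phase. In a shallow space a stamp has at most $d+1$ entries, so addresses have polynomial length. By Lemma 2(a), their order in time can be read off in polynomial time.

**Theorem 2.** *Suppose the space is shallow and $b$ is polynomial. In polynomial time with an NP oracle, one can decide whether a string is the address of a step and, if so, compute the beam after that step.*

*Proof.* Suppose the initial beam $A$ of a phase is known. We represent steps by their stamps. By Lemma 2(c,d), the statements "$\tau$ is the stamp of a step" and "$v$ is in the queue after the step with stamp $\tau$" are in NP, with paths as witnesses. So is "the step with stamp $\tau$ is crowded". For this, let $v$ be the last entry of $\tau$. Guess a step $j$ with $v\in U_j$ and $\tau_j*v=\tau$, together with $b$ nodes of $U_j$ that outrank $v$.

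Pad each stamp to length $d+1$ with a value exceeding every rank. Then $\prec$ is the reverse of the lexicographic order on rank sequences. Binary search with the oracle therefore finds the first or last stamp with any given NP property. In particular it finds $\tau_e$. In the same way, it finds the highest ranked node with any given NP property.

It remains to compute $B_i$ for a given step $i\le e$. For $0\le j\le i$, call $v\in U_j$ *busy* at $j$ if it is next expanded by step $i$, that is, if $\tau_j*v\preceq\tau_i$. Otherwise call it *idle*. Busy nodes outrank idle ones, because they are expanded while the idle ones wait. By Theorem 1(a), all busy nodes are in $B_j$. Define

- $k_j$, the width $b$ minus the number of busy nodes at $j$;
- $G_j$, the children of $u_j$ that are idle at $j$, with $G_0$ the idle part of $A$;
- $L_j$, the idle part of $B_j$, with $L_{-1}=\emptyset$.

Then
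$$L_j=\mathrm{top}_{k_j}(L_{j-1}\cup G_j)\qquad\text{and}\qquad B_i=L_i .$$
For $k\le k'$ we have $\mathrm{top}_k(\mathrm{top}_{k'}(X)\cup Y)=\mathrm{top}_k(X\cup Y)$. Hence, whenever $k_{j'}=\min(k_{j+1},\dots,k_{j'})$,
$$L_{j'}=\mathrm{top}_{k_{j'}}(L_j\cup G_{j+1}\cup\dots\cup G_{j'}).\tag{2}$$

Start with $j=-1$. Let $j'$ be the last index in $(j,i]$ at which $k$ attains its minimum over that interval. Compute $L_{j'}$ from (2), replace $j$ by $j'$, and repeat until $j=i$. The successive minima increase strictly and lie in $\{0,\dots,b\}$, so there are at most $b+1$ rounds.

Each round takes polynomial time with the oracle. Having at least $r$ busy nodes is an NP property of a step, which lets us find $k_{j'}$ and then $j'$. Membership in the union in (2) is an NP property of a node, which lets us extract its top $k_{j'}$ members one at a time.

Taking $i=e$ gives the initial beam of the next phase. There are at most $d+1$ phases. ∎

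## 4. Computational Complexity

We now turn to the consistency problem, giving upper bounds first and then matching hardness results.

### 4.1. Upper Bounds

**Theorem 3.** *On shallow spaces, best-first consistency is*

*(a) in NP for constant $b$ and any horizon;*

*(b) in $\Sigma_3^p$ for polynomial $b$ and $h=\infty$, and in $\Sigma_2^p$ if the spaces are also trees;*

*(c) in $\mathrm{NP^{PP}}$ for polynomial $b$ and $h$ in binary.*

*Proof.* (a) Let the height of a node be the length of the longest path starting there. List the numbers of beam nodes of heights $d,d-1,\dots,0$. A step removes a node and adds only nodes of smaller height, so this list decreases lexicographically. There are at most $(d+2)^b$ such lists. We can therefore guess $w$ and run the search.

(b) Guess $w$ and, for each instance, the address of a step. We must check that the beam after this step contains a goal, and that the beam at every earlier address contains a target. By Theorem 2, this is a universal quantifier followed by a $\mathrm{P^{NP}}$ predicate, so it is a $\Pi_2^p$ condition. The problem is thus in $\Sigma_3^p$. In a tree the check on earlier beams is unnecessary, which gives $\mathrm{NP^{NP}}=\Sigma_2^p$.

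(c) Make the same guesses. With a PP oracle, verify the $\Pi_2^p$ condition, count the addresses up to the guessed one, and compare the count with $h$. ∎

When $b$ is written in binary, even one beam may be too large to store. For trees, the phases let us avoid storing it, and no bound on depth is needed.

**Theorem 4.** *On finite trees, best-first consistency is in PSPACE when $b$ is in binary and $h$ is in binary or infinite.*

*Proof.* We try every $w$ allowed by Lemma 1 on every instance. By Theorem 1(b), a target in the beam at the end of a phase has a proper ancestor in the beam at its start, and that ancestor is a target. So the least depth of a target in the beam increases with each phase. After $d+1$ phases no target remains and no goal can appear. Only these phases need to be examined.

Suppose we have a subroutine for membership in the initial beam $A$ of a phase. No beam node is an ancestor of another, so each node $v$ reachable from $A$ has a unique path from $A$, and the free search expands it once. Reachability is decidable in polynomial space (Savitch, 1970), so we can enumerate this path. We can also produce the entries of its stamp one at a time. The first is the lowest ranked node on the path, and each later entry is the lowest ranked node after the previous entry.

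By Lemma 2 we can therefore compare the expansion times of two nodes in polynomial space. By exhaustive enumeration we can then list $u_1,u_2,\dots$ in order, test membership in any $U_j$, and find $e$.

For an integer $\theta$, let $N_j(\theta)$ be the number of nodes in $B_j$ with rank at least $\theta$. The subroutine gives $N_0(\theta)$. In a tree, no child of $u_j$ is already in the beam. Theorem 1(a) therefore gives, for $1\le j\le e$,
$$N_j(\theta)=\min\Big\{b,\;N_{j-1}(\theta)-\mathbf 1[\rho(u_j)\ge\theta]+\big|\{v\in s(u_j):\rho(v)\ge\theta\}\big|\Big\}.$$
This recurrence needs only one counter. A node $v$ is in $B_j$ exactly when $N_j(\rho(v))>N_j(\rho(v)+1)$.

We can thus detect when a goal enters the beam. Taking $j=e$ gives the membership subroutine for the next phase. The subroutines are nested at most $d+1$ deep, and each level uses polynomial space. Step counts have polynomially many bits, so the horizon can be checked as well. ∎

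A breadth-first beam has a simpler description, since one cutoff per level determines it.

**Theorem 5.** *On arbitrary search spaces, breadth-first consistency with $b$ in binary is in $\mathrm{NP^{PP}}$.*

*Proof.* Guess $w$ and, for each instance, cutoffs $\theta_1,\dots,\theta_d$. Let $Y_j$ be the set of endpoints of paths $I=v_0,\dots,v_j$ with $\rho(v_l)\ge\theta_l$ for $0<l<j$. Let $X_j=\{v\in Y_j:\rho(v)\ge\theta_j\}$. Membership in these sets is in NP. With a PP oracle we can therefore verify that $|X_j|=\min(b,|Y_j|)$ and $X_j\cap P_j\ne\emptyset$ for $1\le j\le d$.

If the checks pass, induction on $j$ gives $Y_j=C_j$ and $X_j=B_j$, so $w$ solves the instance. Conversely, if $w$ solves the instance, the checks pass when $\theta_j$ is the lowest rank in $B_j$. ∎

### 4.2. Hardness with Two Features

Xu and Fern obtain hardness for polynomial width from the Minimum Disagreement problem. The next construction uses a compactly encoded planar version of that idea. The direction of $w$ selects an assignment $x$, and the search examines all assignments $y$.

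**Theorem 6.** *On shallow trees with $m=2$, $n=3$ and $t=1$,*

*(a) breadth-first consistency with $b$ in binary is $\mathrm{NP^{PP}}$-hard;*

*(b) best-first consistency with polynomial $b$ and $h$ in binary is $\mathrm{NP^{PP}}$-hard;*

*(c) best-first consistency with polynomial $b$ and $h=\infty$ is $\Sigma_2^p$-hard.*

*Proof.* Let $\varphi(x,y)$ be a formula with $x,y\in\{0,1\}^a$. We also read $x$ as an integer. Put $\ell=2a$, $\kappa=2^{a-1}-1$, and
$$\mu=\min_x\,|\{y:\varphi(x,y)\}|.$$
By negating the formulas in the problems of Section 2, deciding $\mu\le\kappa$ is $\mathrm{NP^{PP}}$-hard, and deciding $\mu=0$ is $\Sigma_2^p$-hard.

*The main instance.* Let $d=\ell+2$. The root has two children. The first is the top of a complete binary tree whose nodes are the strings of length at most $\ell$. The second begins the target path $T_1,\dots,T_d$. Each string $xy$ has two leaf children, called *probes*. Their features are $(-x,1)$ and $(x+1,-1)$ if $\varphi(x,y)$ holds, and $(1,0)$ and $(-1,0)$ otherwise. All other features are zero. Ties favor the node that comes earlier in preorder, with the target branch last.

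Call a probe *active* if its score is nonnegative. Active probes outrank $T_1,\dots,T_d$. Inactive probes rank below all other nodes and cannot displace them.

Call $w$ *admissible* if $0<w_2<2^aw_1$. For admissible $w$, every pair of probes has an active member. The number of pairs with two active members is
$$M(w)=|\{(x,y):\varphi(x,y)\text{ and }x\le w_2/w_1\le x+1\}|.$$
Considering $x=\lfloor w_2/w_1\rfloor$ shows that $M(w)\ge\mu$. Equality holds for $w=(2,2x+1)$ with $x$ a minimizer.

*The guards.* Two further instances enforce admissibility by requiring $w\cdot g>0$ for $g=(0,1)$ and for $g=(2^a,-1)$.

For best-first search, the root of a guard has $b$ leaf children with feature $-g$, preferred in ties, and a target path of length $d$ with zero features. If $w\cdot g\le0$, the target is pruned at once. Otherwise the goal is reached in $d$ steps.

For breadth-first search, a guard is a copy of the main instance in which every probe has feature $-g$. No probe is active if $w\cdot g>0$, and all $2^{\ell+1}$ are active otherwise. At the width chosen in (a), the goal survives only in the first case.

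(a) Take $b=2^\ell+\kappa+1$. Nothing is pruned before depth $d$. At depth $d$, exactly $2^\ell+M(w)$ probes outrank the goal, so it survives if and only if $M(w)\le\kappa$.

(b) Take $b=\ell+3$. While $T_1$ waits, the search traverses the binary tree and its active probes depth-first. On reaching a string $\alpha$, it has one pending right sibling for each zero of $\alpha$. At most $\ell+2$ candidates ever outrank $T_1$, so neither they nor $T_1$ are pruned. The goal enters the beam after the root, the $2^{\ell+1}-1$ strings, the $2^\ell+M(w)$ active probes and $T_1,\dots,T_{d-1}$ have been expanded. With $h=3\cdot2^\ell+\kappa+d-1$, this happens in time if and only if $M(w)\le\kappa$.

(c) Take $b=\ell+2$. Give each string $xy$ one extra leaf child, with zero features, for each of its ones. The traversal proceeds as in (b). Just after $xy$ is expanded, the number of candidates that outrank $T_1$ is $\ell$ plus the number of active probes of $xy$. At all other steps it is at most $\ell+1$. Hence $T_1$ survives, and the goal is reached, if and only if $M(w)=0$. ∎

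In a graph, a pruned target can be generated again along another path. This supplies one more quantifier.

**Theorem 7.** *On shallow graphs with $m=2$, $n=3$ and $t=1$, best-first consistency with polynomial $b$ and $h=\infty$ is $\Sigma_3^p$-hard.*

*Proof.* Consider $\exists x\forall y\exists z\,\psi(x,y,z)$ with $x,y,z\in\{0,1\}^a$. Put $\ell=2a$ and $b=d=\ell+a+5$. The best-first guards above force $w$ to be admissible.

In the main instance, the root again leads to a complete binary tree of *outer* nodes, the strings of length at most $\ell$, and to a target path $T_1,\dots,T_d$. Write $p=T_{d-2}$ and $q=T_{d-1}$, and give $p$ an additional leaf child $o$. Let $r(\alpha)$ be the number of zeros in $\alpha$. Each string $xy$ has two children.

- The first is the top of a complete binary tree of *inner* nodes of depth $a$. Its bottom node $z$ has the single child $p$ if $\psi(x,y,z)$ holds, and no child otherwise.
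- The second is a *test* node. Its children are all leaves: two probes with features $(-x,1)$ and $(x+1,-1)$, and $b-3-r(xy)$ others.

Every path from the root to $p$ has length $d-2$, so the space is shallow. Only probes have nonzero features. Ties are broken in the following order, from highest to lowest: $T_1,\dots,T_{d-3}$; inner nodes in preorder; test nodes and their children; $p$; outer nodes in preorder; $o$; $q$; $T_d$. We ignore inactive probes, which cannot displace other nodes.

The search first follows the target path until it has expanded $p$. It then traverses the outer tree depth-first. We show that, until it fails, it maintains this invariant: when an outer node $\alpha$ is about to be expanded, the beam consists of $\alpha$, its $r(\alpha)$ pending outer nodes, $o$ and $q$. This is clearly preserved when $|\alpha|<\ell$.

After $xy$ is expanded, its inner tree is traversed. During this traversal there are at most $\ell$ outer nodes, $a+1$ inner nodes, the test node, and $p,o,q$. These number at most $b$, so none is pruned. When the inner tree is exhausted, $p$ is in the beam exactly when $\exists z\,\psi(x,y,z)$. The test node is expanded next. Let $k\le2$ be the number of its active probes.

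- If $p$ is absent, then $b-2+k$ candidates outrank $q$. If $k=2$, then $q$ is pruned and the beam contains no target, so the search fails. Otherwise these candidates and $q$ are kept, the new leaves are expanded, and the invariant is restored.
- If $p$ is present, then $b-2+k\le b$ candidates outrank $o$, and all of them are kept. Thus $p$ stays in the beam while the new leaves are expanded. Expanding $p$ then generates $o$ and $q$ again, which restores the invariant.

If the outer traversal finishes without failure, the search expands $o$ and $q$ and reaches the goal, which cannot appear earlier. So an admissible $w$ solves the instance exactly when $\forall y\exists z\,\psi(x,y,z)$ holds for every $x$ with $x\le w_2/w_1\le x+1$. At least one $x$ satisfies these inequalities, and $w=(2,2x+1)$ singles out any desired $x$. ∎

### 4.3. Hardness of Wide or Deep Best-First Search

Finally, we show that Theorem 4 is tight as soon as either the width or the depth may be exponential. Here all features are zero, so the difficulty lies entirely in running the search. In part (b), the free slots of the beam carry truth values. Each gadget acts as a comparator gate (Mayr & Subramanian, 1992), producing both the OR and the AND of its inputs.

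**Theorem 8.** *With $n=t=1$ and $h$ in binary or infinite, best-first consistency is PSPACE-hard*

*(a) on finite trees, for every fixed $b\ge2$;*

*(b) on shallow trees, for $b$ in binary.*

*Proof.* In both parts, a finite horizon can be taken to exceed the number of nodes.

(a) Take a deterministic polynomial-space machine that always halts. The root has two children. One begins a target path $T_1,T_2$. The other begins the chain of the machine's configurations on the given input, each tagged with its time. A rejecting final configuration has $b$ leaf children, and an accepting one has none. All non-target nodes are preferred to $T_1$. Then $T_1$ survives, and the goal is reached, exactly when the machine accepts.

(b) Consider $Q_1y_1\cdots Q_ay_a\,\varphi(y)$. For a string $\alpha$ of length at most $a$, let $\mathrm{val}(\alpha)\in\{0,1\}$ be the truth value obtained by fixing the first variables to $\alpha$. Put $d=2a$ and $b=2^{a+1}-1$. Build the following ordered tree, rooted at the empty string $\epsilon$.

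- A string $\alpha$ with $|\alpha|<a$ has three children: $\alpha0$, $\alpha1$, and the start of a chain called $g_\alpha$.
- A string $y$ of length $a$ is called $o_y$ if $\varphi(y)$ holds. Otherwise it is *inert*.
- The chain $g_\alpha$ continues down to depth $2a-1-|\alpha|$, where its last node has three children. The second child is called $o_\alpha$ if $Q_{|\alpha|+1}=\exists$, and the third is called $o_\alpha$ if $Q_{|\alpha|+1}=\forall$. The other two children are inert.
- The nodes $o_\alpha$ have no children. An inert node of depth less than $d$ has one child, which is inert.

The goal is $o_\epsilon$, at depth $d$. The preference ordering favors shallower nodes and, within a level, nodes further left. The beam therefore behaves as a first-in first-out queue of capacity $b$. New children join the back from left to right, as long as there is room.

We claim that for $a\le j\le2a$, at the moment when the last node of depth less than $j$ has been expanded:

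1. the beam consists of exactly $b$ nodes of depth $j$;
2. it contains the depth-$j$ node of every chain $g_\alpha$ that reaches that depth;
3. for $|\beta|=2a-j$, it contains a node $o_\beta$ if and only if $\mathrm{val}(\beta)=1$.

Every node of depth less than $a$ has a child, so up to that depth the queue never shrinks. Depth $a$ has $2^a$ strings and $2^a-1$ chain nodes, which makes $b$ in all. Hence nothing has been pruned, and the claim holds for $j=a$.

Assume the claim for some $j<2a$, and follow the search through level $j$. A node with one child is simply replaced by that child. The other nodes lie below strings $\alpha$ of length $2a-1-j$. The beam nodes below each such $\alpha$ form a contiguous block, which ends with the last node of $g_\alpha$.

Suppose the beam is full when the search enters this block. The childless nodes in the block are those of $o_{\alpha0},o_{\alpha1}$ that are present. Expanding them frees $k=\mathrm{val}(\alpha0)+\mathrm{val}(\alpha1)$ slots. Expanding the last node of $g_\alpha$ then admits exactly its first $k+1$ children, and the beam is full again. The second child is admitted exactly when $k\ge1$, and the third exactly when $k=2$. So $o_\alpha$ is admitted exactly when $\mathrm{val}(\alpha)=1$. This proves the claim for $j+1$.

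For $j=2a$, we conclude that the goal enters the beam exactly when the formula is true. ∎

The search in part (b) visits nodes level by level, but prunes after each expansion. By Theorem 5, pruning once per level keeps the problem within $\mathrm{NP^{PP}}$.

For constant width, NP-hardness follows from Theorem 5 of Xu and Fern (2007), which establishes it for $b=d=1$. Replace each non-target leaf in their instances by $b$ copies. A target then survives at width $b$ exactly when one did at width 1. Figure 1 collects the results.

| Search | $b$ | $h$ | Shallow trees | Shallow graphs | Finite trees |
|---|---|---|---|---|---|
| breadth-first | poly | – | NP† | NP† | NP† |
| breadth-first | binary | – | $\mathrm{NP^{PP}}$ | $\mathrm{NP^{PP}}$ | $\mathrm{NP^{PP}}$ |
| best-first | poly | poly | NP† | NP† | NP† |
| best-first | fixed, $\ge2$ | binary or $\infty$ | NP | NP | PSPACE |
| best-first | poly | $\infty$ | $\Sigma_2^p$ | $\Sigma_3^p$ | PSPACE |
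| best-first | poly | binary | $\mathrm{NP^{PP}}$ | $\mathrm{NP^{PP}}$ | PSPACE |
| best-first | binary | binary or $\infty$ | PSPACE | open | PSPACE |

*Figure 1.* Complexity of the consistency problem. Each problem is complete for the class shown. Entries marked † are due to Xu and Fern (2007).

We have not determined the entry marked open. It is PSPACE-hard by Theorem 8(b). It is in EXP by Lemma 1 and direct simulation, since there are only exponentially many addresses. The recurrence in Theorem 4 does not apply to it, because in a graph a child may already be in the beam.

## 5. Summary

We studied the consistency problem for linear ranking functions when beam search may be exponentially long or exponentially wide. In shallow spaces, best-first beam search consists of at most $d+1$ phases that follow an unpruned search. At polynomial width, this allows it to be fast-forwarded with an NP oracle. On finite trees, the same decomposition decides consistency in polynomial space at any width. The matching hardness results show that breadth-first and best-first consistency, both NP-complete under polynomial bounds, become complete for different standard classes once those bounds are removed. The case of exponentially wide best-first search on shallow graphs remains open.

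## References

Atallah, M. J., Goodrich, M. T., & Kosaraju, S. R. (1994). Parallel algorithms for evaluating sequences of set-manipulation operations. *Journal of the ACM*, 41.

Chatziafratis, V., Roughgarden, T., & Wang, J. R. (2019). On the computational power of online gradient descent. *COLT-19*.

Daumé III, H., & Marcu, D. (2005). Learning as search optimization: Approximate large margin methods for structured prediction. *ICML-05*.

Eppstein, D. (2021). The complexity of iterated reversible computation. arXiv:2112.11607.

Fearnley, J., & Savani, R. (2015). The complexity of the simplex method. *STOC-15*.

Heusner, M., Keller, T., & Helmert, M. (2017). Understanding the search behaviour of greedy best-first search. *SoCS-17*.

Korf, R. E. (1993). Linear-space best-first search. *Artificial Intelligence*, 62, 41–78.

Littman, M. L., Goldsmith, J., & Mundhenk, M. (1998). The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9, 1–36.

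Mayr, E. W., & Subramanian, A. (1992). The complexity of circuit value and network stability. *Journal of Computer and System Sciences*, 44, 302–323.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 177–192.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1–22.

Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20, 865–877.

Toda, S., & Watanabe, O. (1992). Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science*, 100, 205–221.

Wilt, C., & Ruml, W. (2014). Speedy versus greedy search. *SoCS-14*.

Xu, Y., & Fern, A. (2007). On learning linear ranking functions for beam search. *ICML-07*.

Xu, Y., Fern, A., & Yoon, S. (2009). Learning linear ranking functions for beam search with application to planning. *Journal of Machine Learning Research*, 10, 1571–1610.

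Zhou, R., & Hansen, E. A. (2005). Beam-stack search: Integrating backtracking with beam search. *ICAPS-05*.
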